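# Exact Maximization of Gross Substitutes Utility under a Budget Constraint via Monotone Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura showed that an integer-valued gross substitutes utility can be maximized under a budget constraint up to an additive error of $2\Delta$, where $\Delta$ is the largest value of a single item. We ask when this error can be removed. We first prove that every optimal bundle is demanded, with no budget at all, at prices that are a nondecreasing function of the item costs. Required of all linear perturbations of a utility, this property characterizes gross substitutes. It yields exact algorithms for one budget with arbitrary costs and an integer-valued gross substitutes (more generally, M$^\natural$-concave) function on $n$ items. Their running times are $n^{O(\Delta)}$ and $\mathrm{OPT}^{O(\sqrt{\mathrm{OPT}})}+n^{O(1)}$. In the value oracle model, the second is optimal up to a logarithmic factor in the exponent. For the sum of two M$^\natural$-concave functions under one budget, we find a feasible solution with error less than $\Delta$ in polynomial time. For integer values, the resulting error $\Delta-1$ is the best possible with polynomially many oracle calls, for every $\Delta\ge2$.

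*Key words:* gross substitutes utility; discrete concave function; budget constraint; exact algorithm; additive approximation

*MSC2000 Subject Classification:* Primary: 90C27; Secondary: 68Q25

## 1. Introduction.

A buyer with utility function $f$ chooses a bundle from a set $N$ of $n$ items, subject to $k$ budgets:

$$(k\mathrm{BM}^\natural\mathrm M)\qquad \text{Maximize } f(X)\quad\text{subject to } X\in\mathcal F,\ \ c_i(X)\le B_i\ \ (i=1,\dots,k).$$

Here $\mathcal F\subseteq 2^N$ is the family of independent sets of a matroid, $f:\mathcal F\to\mathbb R$ is M$^\natural$-concave with $f(\emptyset)=0$, $c_i\in\mathbb R_+^N$, and $B_i\in\mathbb R_+$. For $k=1$ we write $c$ and $B$. Let $\mathrm{OPT}$ be the optimal value, and put

$$\Delta=\max\bigl(\{0\}\cup\{f(\{v\})\mid \{v\}\in\mathcal F\}\bigr).$$

Shioura [20] gave a polynomial-time approximation scheme for every fixed $k$. Its core is an algorithm that, for integer-valued $f$, finds a solution of value at least $\mathrm{OPT}-2k\Delta$. If utilities are measured on a short scale, say $\Delta=5$, then only a bounded number of values separate this solution from the optimum, however large the bundles are. We ask whether the gap can be closed in polynomial time and, where it cannot, how small it can be made.

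**Gross substitutes and M$^\natural$-concavity.** A bundle is *demanded* at a price vector $p\in\mathbb R^N$ if it maximizes $f(X)-p(X)$. A utility on $2^N$ satisfies the *gross substitutes* (GS) condition of Kelso and Crawford [12] if raising some prices never forces the buyer to give up an item whose price is unchanged. Fujishige and Yang [7] identified these utilities with the M$^\natural$-concave functions on $2^N$.

A function $f:\mathcal F\to\mathbb R$ is *M$^\natural$-concave* [16] if, for all $X,Y\in\mathcal F$ and $u\in X\setminus Y$, at least one of the following holds, with all sets involved belonging to $\mathcal F$:

- **(E1)** $f(X)+f(Y)\le f(X-u)+f(Y+u)$;
- **(E2)** $f(X)+f(Y)\le f(X-u+v)+f(Y+u-v)$ for some $v\in Y\setminus X$.

Examples include linear functions on matroids, laminar concave functions, and the maximum weight of an assignment of a set of workers to jobs. We access $f$ through a value oracle, which also decides membership in $\mathcal F$. Running times count oracle calls and arithmetic operations.

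**Earlier work.** For a *linear* function on a matroid, with integer weights and one budget, the answer is classical. One guesses how many items of each weight to take and finds a cheapest such set by matroid intersection, in $n^{O(\Delta)}$ time overall. The idea appears in Papadimitriou and Yannakakis [17]. It underlies the approximation schemes of Hassin and Levin [9] and of Doron-Arad, Shachnai and Shmerler [5].

Eisenbrand, Rohwedder and Węgrzycki [6] showed that finding a matroid base of prescribed weight is fixed-parameter tractable in the largest absolute weight. Doron-Arad, Kulik and Shachnai [4] showed that this problem has no pseudo-polynomial oracle algorithm.

Guessing counts requires a partition of the items such that the counts determine the value of a bundle. A GS utility has no such partition into few parts in general, since the contribution of an item depends on the rest of the bundle. To our knowledge, no exact polynomial-time algorithm for GS utilities was known even for $\Delta=2$. In terms of $\mathrm{OPT}$, the scheme of [20] gives an exact algorithm with running time $n^{O(\mathrm{OPT})}$.

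**Our main result.** Lagrangian relaxation replaces a budget by prices proportional to the costs, and it can miss the optimum. Take two items with additive values $2,3$ and costs $1,3$, and let $B=3$. The optimal bundle is the second item alone, and it is demanded at no price vector $\lambda c$. It is, however, demanded at the prices $(2,2)$. We show that prices which merely respect the order of the costs always suffice.

**Theorem 1.1.**

(i) *Let $Z$ be an optimal solution of $(1\mathrm{BM}^\natural\mathrm M)$. There is a nondecreasing function $\psi:\mathbb R_+\to[0,\Delta]$ such that $Z$ is demanded at the prices $q(v)=\psi(c(v))$. If $f$ is integer-valued, then $\psi$ can be chosen integer-valued.*

(ii) *Let $f:2^N\to\mathbb R$ be a function that is not GS. There are $a\in\mathbb R^N$, costs $c$ and a budget $B$ with the following property. The utility $f(X)+a(X)$ has a unique optimal bundle under the budget, and for no nondecreasing $\psi:\mathbb R_+\to\mathbb R_+$ is this bundle demanded at the prices $\psi(c(v))$.*

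Adding a linear function preserves GS, so the two parts together characterize GS utilities.

An integer-valued $\psi$ takes at most $\Delta+1$ values. Its level sets therefore cut the list of items, sorted by cost, into at most $\Delta+1$ intervals. Counts in these intervals do not determine the value of a bundle. They do, however, single out a family in which $Z$ is a most valuable member, and this is all that an algorithm needs.

From now on, except in Theorem 1.1 and its proof, we assume that

$$N\ne\emptyset,\ \text{ and every singleton is feasible and has positive value.}\tag{1}$$

Items violating this can be deleted [20, Proposition 3.1]. Thus $0<\Delta\le\mathrm{OPT}$.

**Theorem 1.2.** *Let $f$ be integer-valued.*

(i) *$(1\mathrm{BM}^\natural\mathrm M)$ can be solved exactly in $n^{2\Delta+O(1)}$ time. More generally, $(k\mathrm{BM}^\natural\mathrm M)$ can be solved exactly in $k\,n^{O(g\Delta)}$ time, where $g$ is the number of distinct vectors $(c_2(v),\dots,c_k(v))$, $v\in N$.*

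(ii) *$(1\mathrm{BM}^\natural\mathrm M)$ can be solved exactly in $\mathrm{OPT}^{O(\sqrt{\mathrm{OPT}})}+n^{O(1)}$ time.*

The algorithms are deterministic, and the first cost vector is unrestricted. Both use the following scheme.

**Step 1:** Sort the items by cost and cut the list into a few intervals.

**Step 2:** Fix a quota for each interval.

**Step 3:** Among the most valuable bundles meeting the quotas, compute a cheapest one.

The best feasible bundle over all choices in Steps 1 and 2 is optimal. For (ii), we first discard all but $O(\mathrm{OPT}^2)$ items and then show that $O(\sqrt{\mathrm{OPT}})$ intervals suffice. The next statement, obtained by changing the weights in a construction of [4], shows that the square root cannot be improved.

**Theorem 1.3.** *No deterministic or randomized oracle algorithm solves $(1\mathrm{BM}^\natural\mathrm M)$ for integer-valued $f$ with $2^{o(\sqrt{\mathrm{OPT}})}n^{O(1)}$ or $2^{o(\Delta)}n^{O(1)}$ oracle calls. This holds even for GS utilities on $2^N$.*

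The other hypotheses of Theorem 1.2 also matter. Maximizing $|X|$ under two unrestricted budgets is NP-hard, and there $\Delta=1$ (see [11, Chapter 9]). Maximizing a coverage function with $\Delta=3$ under a cardinality constraint is NP-hard as well, since it contains exact cover by 3-sets.

**Our second result.** The other problem studied in [20] is

$$(1\mathrm{BM}^\natural\mathrm I)\qquad\text{Maximize } f_1(X)+f_2(X)\quad\text{subject to } X\in\mathcal F_1\cap\mathcal F_2,\ \ c(X)\le B,$$

where $f_i:\mathcal F_i\to\mathbb R$ is M$^\natural$-concave with $f_i(\emptyset)=0$. We define $\Delta$ and assume (1) with respect to $f=f_1+f_2$. Theorem 1.6 of [20] gives a set of value at least $\mathrm{OPT}-2\Delta$ that may exceed the budget by the largest item cost. For linear functions, Berger et al. [1] obtain a feasible set with error $2\Delta$.

In this problem the error cannot be removed, and we determine it exactly.

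**Theorem 1.4.**

(i) *A feasible solution of $(1\mathrm{BM}^\natural\mathrm I)$ with value greater than $\mathrm{OPT}-\Delta$ can be computed in time polynomial in $n$. For integer-valued functions, its value is at least $\mathrm{OPT}-(\Delta-1)$.*

(ii) *For every fixed integer $\Delta\ge2$, finding a feasible solution with value greater than $\mathrm{OPT}-(\Delta-1)$ requires $2^{\Omega(n)}$ oracle calls. This holds even for randomized algorithms and linear functions with integer weights.*

Part (i) follows the Lagrangian patching method of [1, 20]. The gain comes from starting the patch at a point chosen by dual prices, which lets us charge all losses to one item. Part (ii) uses a hidden-base construction in the style of [4, 10]. A preprint entitled *The price of budgets in matroid intersection* is cited in [21]. We have not seen it, and we make no priority claim for the linear case of Theorem 1.4.

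**Remark 1.1.** For linear functions on a matroid, Theorem 1.2 can be obtained from the classical counting method; our contribution is the nonlinear case. We do not know whether $n^{O(\Delta)}$ can be improved to $F(\Delta)\,n^{O(1)}$ for some function $F$. Nor do we know whether, for real-valued $f$, the error in $(1\mathrm{BM}^\natural\mathrm M)$ can be reduced to $\varepsilon\Delta$ in polynomial time for every fixed $\varepsilon>0$. □

**Organization of this paper.** Section 2 collects the known results that we use. Section 3 proves Theorems 1.1 (i) and 1.2, and Section 4 proves Theorem 1.4 (i). The lower bounds are in Section 5, and Theorem 1.1 (ii) is proved in Appendix A.

## 2. Preliminaries.

### 2.1 Notation.

For $p\in\mathbb R^N$ and $X\subseteq N$, write $p(X)=\sum_{v\in X}p(v)$ and $(f-p)(X)=f(X)-p(X)$. Let $D(f,p)$ be the family of maximizers of $f-p$ over the domain of $f$. The set $(X\setminus\{u\})\cup\{v\}$ is written $X-u+v$.

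### 2.2 Matroids.

We use two standard constructions. First, nonnegative integer upper bounds on $|X\cap T|$, for $T$ in a laminar family, define the independent sets of a matroid. Second, let $\mathcal H$ be a family of $r$-element sets, any two of which share at most $r-2$ elements. Then the sets of size at most $r$ that are not in $\mathcal H$ are the independent sets of a matroid, called a *sparse paving* matroid.

For a base $X$ of a matroid with base family $\mathcal B$, the *exchange graph* joins $u\in X$ to $v\notin X$ whenever $X-u+v\in\mathcal B$.

**Theorem 2.1** ([19, Corollary 39.12a, Theorem 39.13]). *Let $X\in\mathcal B$ and $|Y|=|X|$. If $Y\in\mathcal B$, then the exchange graph has a perfect matching between $X\setminus Y$ and $Y\setminus X$. If it has exactly one such matching, then $Y\in\mathcal B$.*

### 2.3 M$^\natural$-concave functions.

M$^\natural$-concavity is preserved by positive scaling, by adding a linear function, and by deleting items.

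**Theorem 2.2** ([14, 16]; see [20, Theorem 2.2, Lemma C.1]). *Let $f:\mathcal F\to\mathbb R$ be M$^\natural$-concave with $f(\emptyset)=0$.*

(i) *If $v\in X\subseteq Y\in\mathcal F$, then $f(Y)-f(Y-v)\le f(X)-f(X-v)$. In particular, $f(Y)-f(Y-v)\le f(\{v\})$.*

(ii) *If $X,Y\in\mathcal F$, $|X|\le|Y|$ and $u\in X\setminus Y$, then (E2) holds.*

Our main tool is Murota's intersection theorem.

**Theorem 2.3** ([13], [14, Theorem 8.17]). *Let $f_1,f_2$ be M$^\natural$-concave, and let $Z$ maximize $f_1+f_2$ over $\mathcal F_1\cap\mathcal F_2$. There is $p\in\mathbb R^N$ with $Z\in D(f_1,p)\cap D(f_2,-p)$. If both functions are integer-valued, then $p$ can be chosen integral.*

**Theorem 2.4** ([13]; see [20, Appendix D]). *The sum $f_1+f_2$ can be maximized over $\mathcal F_1\cap\mathcal F_2$ in time polynomial in $n$. The same holds when the cardinality of the solution is prescribed; infeasibility is then detected as well.*

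Given $Z$, the vector $p$ of Theorem 2.3 can be computed by shortest paths. Indeed, optimality for an M$^\natural$-concave function is certified by single additions, deletions and swaps [14, Theorem 6.26], and these impose difference constraints on $p$.

Finally, let $\tilde N$ consist of $N$ and $n$ dummy items. The function $W\mapsto f(W\cap N)$, defined on the $n$-element sets $W\subseteq\tilde N$ with $W\cap N\in\mathcal F$, is a valuated matroid (see [14, Section 6.1] and [20, Section 2.4]). Consequently, for every $p\in\mathbb R^N$,

$$\{W\subseteq\tilde N\mid |W|=n,\ W\cap N\in D(f,p)\}\ \text{ is the base family of a matroid.}\tag{2}$$

## 3. Exact algorithms for budgeted M$^\natural$-concave maximization.

Throughout this section, write $c=c_1$. Partition $N$ into *types* $N_1,\dots,N_g$ according to the vector $(c_2(v),\dots,c_k(v))$. For $k=1$ there is one type.

### 3.1 Supporting prices.

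The following lemma contains Theorem 1.1 (i). Its proof replaces the budgets by a matroid that depends on the unknown optimal solution. This matroid is defined by the dominance order of Gale [8].

**Lemma 3.1.** *Let $Z$ be an optimal solution of $(k\mathrm{BM}^\natural\mathrm M)$. There are nondecreasing functions $\psi_1,\dots,\psi_g:\mathbb R_+\to[0,\Delta]$ such that the prices*

$$q(v)=\psi_t(c(v))\qquad(v\in N_t)$$

*have the following properties.*

(a) *$Z\in D(f,q)$.*

(b) *Every value of $q$ smaller than $\Delta$ is attained on $Z$.*

(c) *If $f$ is integer-valued, then so are the functions $\psi_t$.*

*Proof.* For a type $t$ and $\tau\ge0$, put $T_{t,\tau}=\{v\in N_t\mid c(v)\ge\tau\}$. These sets form a laminar family. Hence

$$\mathcal G=\{X\subseteq N\mid |X\cap T_{t,\tau}|\le|Z\cap T_{t,\tau}|\ \text{ for all } t,\tau\}$$

is the family of independent sets of a matroid, and $Z\in\mathcal G$.

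Every $X\in\mathcal G$ satisfies all budgets. For the first budget,

$$c(X)=\sum_{t=1}^g\int_0^\infty|X\cap T_{t,\tau}|\,d\tau\le c(Z).$$

For $i\ge2$, the cost $c_i$ is a nonnegative constant on each $N_t=T_{t,0}$, so $c_i(X)\le c_i(Z)$. Therefore $Z$ maximizes $f$ over $\mathcal F\cap\mathcal G$.

Apply Theorem 2.3 to $f$ and the zero function on $\mathcal G$. We obtain $p\in\mathbb R^N$, integral if $f$ is integer-valued, such that $Z\in D(f,p)$ and $Z$ maximizes $p$ over $\mathcal G$. Since $Z-u\in\mathcal G$ for $u\in Z$,

$$p(u)\ge0\qquad(u\in Z).\tag{3}$$

Suppose that $u\in Z$ and $v\notin Z$ have the same type and $c(v)\le c(u)$. Every $T_{t,\tau}$ containing $v$ also contains $u$. Thus $Z-u+v\in\mathcal G$, and

$$p(v)\le p(u).\tag{4}$$

Define

$$\psi_t(\tau)=\min\bigl(\{\Delta\}\cup\{p(u)\mid u\in Z\cap T_{t,\tau}\}\bigr).$$

This function is nondecreasing, takes values in $[0,\Delta]$ by (3), and satisfies (c). If $\psi_t(\tau)<\Delta$ and $u$ attains the minimum, then $\psi_t(c(u))=p(u)=\psi_t(\tau)$. This proves (b).

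The definition and (4) give

$$q(u)\le p(u)\quad(u\in Z),\qquad q(v)\ge\min\{\Delta,p(v)\}\quad(v\notin Z).\tag{5}$$

To prove (a), take $X\in\mathcal F$. Obtain $X'$ from $X$ by deleting all $v\in X\setminus Z$ with $q(v)=\Delta$. By Theorem 2.2 (i), each deletion lowers $f$ by at most $\Delta$. Hence $(f-q)(X)\le(f-q)(X')$. By (5), we have $q\ge p$ on $X'\setminus Z$ and $q\le p$ on $Z\setminus X'$. It follows that

$$\begin{aligned}
(f-q)(X')-(f-q)(Z)&=f(X')-f(Z)-q(X'\setminus Z)+q(Z\setminus X')\\
&\le f(X')-f(Z)-p(X'\setminus Z)+p(Z\setminus X')\le0 .
\end{aligned}$$

The last inequality holds because $Z\in D(f,p)$. □

### 3.2 Algorithm for bounded item values.

Assume from now on in this section that $f$ is integer-valued. Sort each type by nondecreasing cost. An *$s$-pattern* consists of a division of each sorted type into $s$ consecutive intervals, possibly empty, together with a quota in $\{0,\dots,n\}$ for each interval. A set *meets* the pattern if the number of items it takes from each interval equals the quota. The number of $s$-patterns is at most

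$$(n+1)^{g(2s-1)}.\tag{6}$$

**Algorithm Quota($s$).** For every $s$-pattern met by some member of $\mathcal F$, find such a member that maximizes $f$ and, subject to this, minimizes $c$. Among the sets found, output a most valuable one that satisfies all budgets.

Each pattern takes polynomial time. To see this, put $K=c(N)+1$. Since $f$ is integer-valued, it suffices to maximize the M$^\natural$-concave function $Kf-c$. The quotas are the capacities of a partition matroid. Meeting the pattern means being independent in this matroid and having cardinality equal to the sum of the quotas. Thus Theorem 2.4 applies.

**Lemma 3.2.** *Suppose that, for some optimal solution $Z$, the prices $q$ of Lemma 3.1 take at most $s$ values on each type. Then Quota($s$) outputs an optimal solution.*

*Proof.* Within a type, the level sets of $q$ are intervals of the sorted list. Consider the pattern with these intervals and with the quotas taken from $Z$. Every $X\in\mathcal F$ meeting it has $q(X)=q(Z)$. Since $Z\in D(f,q)$, this implies $f(X)\le f(Z)$.

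As $Z$ itself meets the pattern, the set $W$ computed for it satisfies $f(W)=f(Z)$ and $c(W)\le c(Z)$. Moreover, $W$ and $Z$ contain equally many items of each type, so $c_i(W)=c_i(Z)$ for $i\ge2$. Hence $W$ is optimal. □

By Lemma 3.1 (c), we may take $s=\Delta+1$. Together with (6), this proves Theorem 1.2 (i).

**Remark 3.1.** For $k=1$, the list of sets computed by Quota($\Delta+1$) does not depend on $B$. Let $X\in\mathcal F$ be arbitrary, and apply the proof of Lemma 3.2 with $B=c(X)$. It shows that the list contains a set $W$ with $f(W)\ge f(X)$ and $c(W)\le c(X)$. One run therefore gives the entire trade-off curve between value and cost. In particular, it finds a cheapest bundle of value at least a given target. It also maximizes any objective $U(f(X),c(X))$ that is nondecreasing in value and nonincreasing in cost. □

### 3.3 Algorithm for bounded optimal value.

Let $k=1$. Apply Theorem 1.4 (i), whose proof is independent of this section, with $f_1=f$ and with $f_2=0$ on $2^N$. Adding $\Delta$ to the value obtained gives an integer $r$ with

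$$\mathrm{OPT}\le r\le2\,\mathrm{OPT}.$$

We first reduce the number of items. The reduction plays the role of the representative sets of [2, 3], but it preserves the optimal value exactly. Number the items $e_1,\dots,e_n$ by nondecreasing cost, and define

$$h(i)=\max\{f(Y)\mid Y\in\mathcal F,\ Y\subseteq\{e_1,\dots,e_i\},\ |Y|\le r\}\qquad(0\le i\le n),$$

$$R=\{e_i\mid h(i)>h(i-1)\}.$$

Theorem 2.4 computes $h$ in polynomial time.

**Lemma 3.3.** *We have $|R|\le r^2$, and $R$ contains an optimal solution.*

*Proof.* The function $h$ is integer-valued and nondecreasing, with $h(0)=0$. By Theorem 2.2 (i), $h(n)\le r\Delta\le r^2$. This bounds $|R|$.

Let $Z$ be an optimal solution whose sum of indices is minimum. No set $Z-u$ with $u\in Z$ is optimal, so $f(Z)-f(Z-u)\ge1$. Theorem 2.2 (i) then gives

$$|Z|\le\sum_{u\in Z}\bigl(f(Z)-f(Z-u)\bigr)\le f(Z)\le r.$$

Suppose that $u=e_i$ belongs to $Z\setminus R$. Choose $Y$ attaining $h(i-1)$. Then $u\notin Y$ and $f(Y)=h(i)$. Apply the exchange property to $Z$, $Y$ and $u$, using (E2) if $|Y|=r$, as Theorem 2.2 (ii) permits. We obtain sets $Z',Y'\in\mathcal F$ with

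$$f(Z)+f(Y)\le f(Z')+f(Y'),\qquad Y'\subseteq\{e_1,\dots,e_i\},\qquad |Y'|\le r.$$

Here $Z'=Z-u$, or $Z'=Z-u+v$ for some $v\in Y\setminus Z$.

Since $f(Y')\le h(i)=f(Y)$, we have $f(Z')\ge f(Z)$. Every item of $Y$ precedes $u$. Thus $Z'$ costs no more than $Z$ and has a smaller sum of indices, a contradiction. □

**Lemma 3.4.** *For $k=1$ and integer-valued $f$, the integral prices $q$ of Lemma 3.1 take at most $\sqrt{2\,\mathrm{OPT}}+2$ values.*

*Proof.* Comparing $Z\in D(f,q)$ with the empty set gives $q(Z)\le f(Z)=\mathrm{OPT}$. Suppose that $q$ takes $\ell$ distinct values on $Z$. These are nonnegative integers, so $\ell(\ell-1)/2\le\mathrm{OPT}$, and hence $\ell\le\sqrt{2\,\mathrm{OPT}}+1$. By Lemma 3.1 (b), the only other possible value of $q$ is $\Delta$. □

Now delete the items outside $R$ and run Quota($s$) with $s=\lfloor\sqrt{2r}\rfloor+2$. By Lemmas 3.2–3.4, the output is optimal. By (6), there are at most $(r^2+1)^{2s-1}=r^{O(\sqrt r)}$ patterns, and each takes time polynomial in $r$. This proves Theorem 1.2 (ii).

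## 4. Additive error for budgeted M$^\natural$-concave intersection.

We prove Theorem 1.4 (i). Write $f=f_1+f_2$, and allow real values.

### 4.1 Lagrangian relaxation.

If a cheapest maximizer of $f$ over $\mathcal F_1\cap\mathcal F_2$ is within the budget, we output it. Otherwise the optimal Lagrangian multiplier $\lambda$ is positive. By [20, Lemmas 4.1 and 4.2], we can compute, in time polynomial in $n$, this multiplier and two maximizers $X,Y$ of $f-\lambda c$ with $c(X)\le B\le c(Y)$. If $c(Y)=B$, then $Y$ is optimal. We may thus assume that

$$c(X)\le B<c(Y).\tag{7}$$

Theorem 2.3, applied to $f_1-\lambda c$ and $f_2$, gives vectors $q_1,q_2$ with $q_1+q_2=\lambda c$ and $X\in D(f_1,q_1)\cap D(f_2,q_2)$. The set $Y$ lies in both demand families as well, since $(f-\lambda c)(Y)=(f-\lambda c)(X)$. Let $m_i$ be the maximum of $f_i-q_i$. Every feasible $Z$ satisfies $f(Z)\le(f-\lambda c)(Z)+\lambda B$, so

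$$\mathrm{OPT}\le m_1+m_2+\lambda B.\tag{8}$$

Add $n$ dummy items of cost zero. Let $\mathcal B_i$ be the base family (2) associated with $D(f_i,q_i)$. Pad $X$ and $Y$ with dummies so that they become common bases of $\mathcal B_1$ and $\mathcal B_2$.

Define $y_i(v)=f_i(\{v\})-q_i(v)$ for $v\in N$, and $y_i(v)=0$ for dummies. Theorem 2.2 (i) gives

$$(f_i-q_i)\bigl((T-v)\cap N\bigr)\ge m_i-y_i(v)\qquad(T\in\mathcal B_i,\ v\in T).\tag{9}$$

Moreover,

$$y_1(v)+y_2(v)+\lambda c(v)=f(\{v\})\le\Delta\qquad(v\in N).\tag{10}$$

### 4.2 Reduction to one cycle.

Form a directed graph on the symmetric difference $X\triangle Y$. For $u\in X\setminus Y$ and $v\in Y\setminus X$, it has an arc $(u,v)$ if $X-u+v\in\mathcal B_1$, and an arc $(v,u)$ if $X-u+v\in\mathcal B_2$. By Theorem 2.1, every node has an outgoing arc. Choose a shortest directed cycle

$$u_1\to v_1\to u_2\to v_2\to\cdots\to u_\ell\to v_\ell\to u_1,\qquad u_j\in X,\ \ v_j\in Y.$$

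There are no other arcs between its nodes. Consequently, every subset of the pairs $(u_j,v_j)$ is the unique perfect matching on its endpoints in the exchange graph of $\mathcal B_1$. By Theorem 2.1, exchanging those pairs in $X$ gives a member of $\mathcal B_1$. Likewise, exchanging any subset of the pairs $(v_j,u_{j+1})$, with indices modulo $\ell$, gives a member of $\mathcal B_2$.

In particular, exchanging along the whole cycle gives a common base $X'$. If $X'\ne Y$, replace $X$ by $X'$ when $c(X')\le B$, and replace $Y$ by $X'$ otherwise. This preserves (7) and decreases $|X\triangle Y|$. After at most $n$ repetitions, the cycle covers $X\triangle Y$.

### 4.3 Patching operation.

Rotate the indices of this last cycle so that

$$y_2(v_\ell)=\min_{1\le j\le \ell}y_2(v_j).\tag{11}$$

For $0\le j\le \ell$, put

$$T_j=(X\setminus\{u_1,\dots,u_j\})\cup\{v_1,\dots,v_j\}\in\mathcal B_1.$$

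Then $T_0=X$ and $T_\ell=Y$. Let $j\ge1$ be the least index with $c(T_j)>B$, and set

$$W=T_j-v_j=T_{j-1}-u_j.$$

We output $W\cap N$. By the choice of $j$,

$$c(W)\le B<c(W)+c(v_j).\tag{12}$$

In particular, $c(v_j)>0$, so $v_j\in N$.

We have $W+v_j\in\mathcal B_1$. We also have $W+v_\ell\in\mathcal B_2$, because this set is obtained from $X$ by exchanging the pairs

$$(v_\ell,u_1),\ (v_1,u_2),\ \dots,\ (v_{j-1},u_j).$$

Hence $W\cap N\in\mathcal F_1\cap\mathcal F_2$, and it is feasible by (12). Finally,

$$\begin{aligned}
f(W\cap N)&=(f_1-q_1)(W\cap N)+(f_2-q_2)(W\cap N)+\lambda c(W)\\
&>m_1-y_1(v_j)+m_2-y_2(v_\ell)+\lambda B-\lambda c(v_j)\\
&\ge\mathrm{OPT}-\bigl(y_1(v_j)+y_2(v_j)+\lambda c(v_j)\bigr)\\
&\ge\mathrm{OPT}-\Delta .
\end{aligned}$$

The strict inequality uses (9), (12) and $\lambda>0$. The next uses (8) and (11), and the last uses (10). This proves Theorem 1.4 (i).

## 5. Lower bounds.

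Both proofs hide one base in a sparse paving matroid. We use a family $\mathcal H$, a reference instance $I_0$, and an instance $I_Z$ for each $Z\in\mathcal H$. They have two properties:

- each query is answered differently in $I_Z$ and $I_0$ for at most one $Z$;
- each output is acceptable in $I_Z$ for at most one $Z$.

Run a deterministic algorithm with at most $Q$ queries on $I_0$. It behaves in the same way on $I_Z$ for all but at most $Q$ choices of $Z$. Hence it succeeds on at most $Q+1$ of these instances. By averaging over $Z$, a randomized algorithm that succeeds with probability at least $1/2$ on each instance needs

$$Q\ge|\mathcal H|/2-1.\tag{13}$$

### 5.1 One function.

We prove Theorem 1.3, using the matroids of [4]. For $r\ge3$, let $N=\{1,\dots,2r\}$ and $c(i)=i$. The cost of an $r$-element set takes one of $r^2+1$ values. Choose $B$ so that

$$\mathcal H=\{X\subseteq N\mid |X|=r,\ c(X)=B\}$$

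has at least $\binom{2r}{r}/(r^2+1)$ members. A single swap always changes the cost, so two members of $\mathcal H$ share at most $r-2$ elements.

Let $\mathcal F_0$ be the sparse paving matroid with non-bases $\mathcal H$, and let $\mathcal F_Z=\mathcal F_0\cup\{Z\}$ for $Z\in\mathcal H$. On each of these matroids, use the linear function

$$f(X)=c(X)+|X|.$$

Every feasible set has value at most $B+r$, with equality only for members of $\mathcal H$. Thus $Z$ is the unique optimum of $I_Z$. These instances have $n=2r$, $\Delta=2r+1$ and $\mathrm{OPT}=B+r\le3r^2$. By (13), solving them requires $2^{\Omega(r)}$ queries.

To obtain utilities on $2^N$, replace $f$ by

$$\tilde f(X)=\max\{f(Y)\mid Y\subseteq X,\ Y\in\mathcal F\}.$$

This is a GS utility with the same $\Delta$ and $\mathrm{OPT}$ [20, Appendix A]. With polynomially many calls to the oracle for $f$, we can evaluate $\tilde f$, and we can convert an optimal bundle for $\tilde f$ into one for $f$. The lower bound therefore carries over. □

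### 5.2 Two functions.

We prove Theorem 1.4 (ii). Put $L=\Delta-1\ge1$, and let $m\ge2$ be even. The ground set consists of $m$ disjoint sequences, each of the form $e_1,\dots,e_{2L}$. Thus $n=2Lm$. Items in odd positions have cost $0$ and weight $L$. Items in even positions have cost $1$ and weight $L+1$. The budget is $B=Lm/2$.

The partition matroid $\mathcal F_2$ allows at most one item from each pair $\{e_{2i-1},e_{2i}\}$ of each sequence. The matroid $\mathcal F_1$ is the direct sum of two matroids:

- a partition matroid allowing at most one item from each pair $\{e_{2i},e_{2i+1}\}$, $1\le i<L$, of each sequence;
- a sparse paving matroid of rank $m$ on the $2m$ endpoints of the sequences.

To specify the latter, let $\mathcal H$ consist of the sets that contain one endpoint of each sequence, with exactly $m/2$ of these endpoints in even positions. Two such sets differ in at least two sequences, so they share at most $m-2$ items. The non-bases are $\mathcal H$ in $I_0$, and $\mathcal H\setminus\{Z\}$ in $I_Z$.

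Let $f_1$ be the weight function on $\mathcal F_1$, and let $f_2=0$ on $\mathcal F_2$. The largest item value is $L+1=\Delta$, and a common independent set $X$ has value

$$f(X)=L|X|+c(X).$$

Both matroids have rank $Lm$. A feasible set of smaller size has value at most $L^2m+B-L$.

A common base contains exactly one of any two consecutive items of a sequence. Hence, in each sequence, it takes either all odd positions or all even positions. If it takes the even positions in $s$ sequences, its cost is $Ls$. Feasibility requires $s\le m/2$, and for $s<m/2$ the value is again at most $L^2m+B-L$. In $I_Z$, the only common base with $s=m/2$ is the one whose set of endpoints is $Z$. Its value is $L^2m+B$.

Thus a solution of value greater than $\mathrm{OPT}-L$ identifies $Z$. A query distinguishes $I_Z$ from $I_0$ only if the endpoints it contains are exactly $Z$. Since $|\mathcal H|=\binom{m}{m/2}$, inequality (13) gives $2^{\Omega(m)}$ queries, which is $2^{\Omega(n)}$ for fixed $\Delta$. □

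## Appendix A. Monotone prices characterize gross substitutes.

We prove Theorem 1.1 (ii), using the following local characterization [18, 15]. A function $f:2^N\to\mathbb R$ is GS if and only if, for every $S\subseteq N$ and distinct items outside $S$,

$$f(S+i+j)+f(S)\le f(S+i)+f(S+j),\tag{14}$$

$$f(S+i+j)+f(S+l)\le\max\{f(S+i+l)+f(S+j),\ f(S+j+l)+f(S+i)\}.\tag{15}$$

Suppose that one of these inequalities fails. Let $I$ be the set of the two or three items involved. Give the items of $S$ cost zero, and give all items outside $S\cup I$ a cost exceeding the budget. We specify the budget, and the costs and values of $a$ on $I$, below. We then take $a$ so large on $S$ that every optimal bundle contains $S$.

For $J\subseteq I$, write $F(J)=f(S\cup J)+a(S\cup J)$, omitting braces around $J$. The amounts by which (14) and (15) fail do not depend on $a$. Let $q(v)=\psi(c(v))$ for a nondecreasing $\psi:\mathbb R_+\to\mathbb R_+$.

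**[Case 1: (14) fails.]** Put $\gamma=F(ij)-F(i)-F(j)+F(\emptyset)>0$. Choose $a(i)$ and $a(j)$ so that

$$F(i)=F(\emptyset),\qquad F(j)=F(\emptyset)+\gamma/2.$$

Set $c(i)=2$, $c(j)=3$ and $B=3$. The unique optimal bundle is $S+j$. Suppose that it is demanded at $q$. Comparison with $S$ gives $q(j)\le\gamma/2$, and comparison with $S+i+j$ gives $q(i)\ge\gamma$. This contradicts $c(i)<c(j)$.

**[Case 2: (14) always holds and (15) fails.]** Put

$$\gamma=F(ij)+F(l)-F(il)-F(j),\qquad \gamma'=F(ij)+F(l)-F(jl)-F(i).$$

Both numbers are positive. By the symmetry between $i$ and $j$, assume that $\gamma\le\gamma'$. Write $V=F(il)$. Choose $a(i)$, $a(j)$ and $a(l)$, in this order, so that

$$F(l)=V-\gamma/4,\qquad F(jl)=V-\gamma/4,\qquad F(j)=V-\gamma/2.$$

This is possible because $V-F(l)$, $V-F(jl)$ and $V-F(j)$ depend on $a$ through $a(i)$, $a(i)-a(j)$ and $a(i)+a(l)-a(j)$, respectively. The definitions of $\gamma$ and $\gamma'$ now give

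$$F(ij)=V+3\gamma/4,\qquad F(i)=V+3\gamma/4-\gamma'<V.$$

By (14), we also have $F(\emptyset)\le F(i)+F(l)-V<V$.

Set $c(l)=2$, $c(j)=3$, $c(i)=4$ and $B=6$. The affordable subsets of $I$ are $\emptyset$, the singletons, $\{j,l\}$ and $\{i,l\}$. Hence $S+i+l$ is the unique optimal bundle.

Suppose that it is demanded at $q$. Comparison with $S+l$ gives $q(i)\le\gamma/4$. Comparison with $S+i+j$ gives $q(j)\ge q(l)+3\gamma/4\ge3\gamma/4$. This contradicts $c(j)<c(i)$. □
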